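# Cluster Counts for the Information Bottleneck: ⌈β⌉ for Two Classes, No Bound for Three

Claude

*Autonomous unpublished manuscript*

## Abstract

How many clusters can the Information Bottleneck (IB) form at a given trade-off $\beta$, and does the number of classes control that count? We study this question for global minimizers of $I(X;Z)-\beta I(Y;Z)$, with an arbitrary input $X$ and finitely many classes. For two classes we prove that $\lceil\beta\rceil$ clusters always suffice, and that this is sharp for every $\beta$. We deduce that, for two noisy classes, phase transitions cannot accumulate, and that the conjectured bound of $|\mathcal Y|-1$ transitions holds on $\beta<2$ but on no longer initial interval. Three classes behave differently. We give an explicit dataset whose optimal representation is finite for every $\beta\ne2$ and necessarily continuous at $\beta=2$, where infinitely many transitions accumulate from both sides. Finally, we show that no dataset-independent bound on the number of clusters exists for three classes when $\beta\ge2$, for four classes when $\beta\ge3/2$, or for five classes at any $\beta>1$.

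## 1 Introduction

The Information Bottleneck (Tishby et al., 2000) chooses a representation $Z$ of an input $X$ by minimizing

$$\mathrm{IB}_\beta[p(z|x)]=I(X;Z)-\beta I(Y;Z),\tag{1}$$

where $Y$ is the label. Values of $Z$ that make the same prediction about $Y$ can be merged, and we call each resulting group a *cluster*. One cluster is optimal for $\beta\le1$. At larger $\beta$, the number of clusters changes through phase transitions.

**Motivation.** Wu & Fischer (2020) asked when these transitions occur and how they depend on the data. They associated transitions with the learning of new classes, and conjectured that there are at most $|\mathcal Y|-1$ of them. Behind the conjecture is the expectation that a small label set keeps the optimal representation simple, however complicated the input is.

Existing cardinality bounds do not decide whether this is so. The exact bounds grow with $|\mathcal X|$, and the bounds that depend only on $|\mathcal Y|$ allow an approximation error. We therefore study $N_k^*(\beta)$, the largest number of clusters that a dataset with $k$ classes can require for exact optimality at $\beta$.

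**Contributions.**

- We prove that $N_2^*(\beta)=\lceil\beta\rceil$. Every configuration of at most that many clusters, with non-deterministic predictions, is the unique optimum of some dataset (Section 3).
- For two noisy classes, we show that the optimum is piecewise analytic in $\beta$, and we determine the range of $\beta$ on which the $|\mathcal Y|-1$ conjecture holds (Section 4).
- We construct a three-class dataset with a continuous optimum at $\beta=2$ and infinitely many transitions on each side of it. We then show that $N_k^*(\beta)$ is infinite in the ranges below (Section 5).

| Classes $k$ | Range of $\beta$ | $N_k^*(\beta)$ |
|---|---|---|
| $2$ | $\beta>0$ | $\lceil\beta\rceil$ |
| $3$ | $\beta\ge2$ | $\infty$ |
| $4$ | $\beta\ge3/2$ | $\infty$ |
| $\ge5$ | $\beta>1$ | $\infty$ |

## 2 Related Work

Witsenhausen & Wyner (1975) showed that $|\mathcal X|+1$ symbols attain every point of the IB curve. Benger et al. (2023) proved this tight, and Tang & Chen (2026) lowered it to two for binary *inputs*. Asoodeh & Calmon (2020) remark that $|\mathcal Y|$ alone gives no cardinality bound. The closest work to ours is that of Hirche & Winter (2020), who approximate the IB curve with $(2/\epsilon)^{|\mathcal Y|}$ symbols and an error that vanishes with $\epsilon$. We treat zero error. We know of no earlier exact bound for $\beta>1$ that is independent of the dataset.

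The IB is a rate-distortion problem with a Kullback–Leibler distortion (Harremoës & Tishby, 2007). Its optimality condition is that of Blahut (1972), which also governs nonparametric mixture estimation (Lindsay, 1983). Discreteness of scalar optimal reconstructions goes back to Fix (1978) and Rose (1994). Zou et al. (2026) prove it for analytic Bregman losses. Their result covers two-class posteriors bounded away from $0$ and $1$, but gives no general count. Polyanskiy & Wu (2020) bound the number of atoms of mixture estimates in terms of the range of the data. Our two-class proof combines the geometry of moment cones (Karlin & Studden, 1966) with the elimination of terms by differentiation, as used in fewnomial theory (Li et al., 2003).

IB transitions were solved for Gaussian variables by Chechik et al. (2005), and studied perturbatively by Gedeon et al. (2012) and Wu & Fischer (2020). A cluster can also be born with zero mass, which a second-variation test need not detect (Rose, 1994; Ngampruetikorn & Schwab, 2021). Agmon (2023) argues that optimal solutions of finite problems are typically piecewise analytic. We prove piecewise analyticity for every noisy two-class problem, and show that it can fail for three classes with a continuous input.

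## 3 Formula for the number of IB clusters

### 3.1 Definitions

Let $Y\in\{0,\dots,k-1\}$, and let $X$ and $Z$ take values in standard Borel spaces, with $Z-X-Y$ a Markov chain. The alphabet of $Z$ is unrestricted, and *optimal* always means globally optimal for (1).

Write $\Delta$ for the simplex of label distributions, $\pi(x)=p(\cdot|x)\in\Delta$ for the posterior, and $P$ for the law of $\pi(X)$. Every probability measure $P$ on $\Delta$ comes from a dataset: take $X\sim P$ and $p(y|x)=x_y$.

**Definition 1 (Decoder law and cluster count).** The *decoder law* of $Z$ is the law $\mu$ of $p(\cdot|Z)\in\Delta$. It is *optimal* if it comes from an optimal representation. The *cluster count* $N(\beta)\in\mathbb N\cup\{\infty\}$ is the least support size of an optimal decoder law. Equivalently, it is the least alphabet size of an optimal representation. We write $N_k^*(\beta)$ for the supremum of $N(\beta)$ over datasets with $k$ classes.

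**Definition 2 (IB phase transitions).** A value of $\beta$ is *regular* if, on a neighborhood of it, $N$ is finite and constant and there is an optimal law with $N$ atoms whose positions and weights are real-analytic in $\beta$. Every other value is a *phase transition*.

Every change in the cluster count is thus a transition. The definition of Wu & Fischer (2020) instead tests whether an existing cluster is about to split. Theorem 2 treats that condition as well.

### 3.2 Condition for optimality

For a probability measure $\mu$ and a finite positive measure $\lambda$ on $\Delta$, define, with $0^0=1$,

$$K(\pi,q)=\prod_yq_y^{\beta\pi_y},\qquad M_\mu(\pi)=\int K(\pi,q)\,\mu(dq),\qquad F_\lambda(q)=\int K(\pi,q)\,\lambda(d\pi).$$

Put $J(\mu)=\int\log M_\mu\,dP$ and $\phi(r)=r-1-\log r\ge0$. The first lemma collects the standard duality facts that we need.

**Lemma 1.** *Let $\beta>0$.*

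*(i) We have $\min\mathrm{IB}_\beta=-\beta H(Y)-\max J$, and both extrema are attained. The optimal decoder laws are the maximizers of $J$. Each maximizer $\mu$ is realized by the encoder*

$$p(dq|x)=\frac{K(\pi(x),q)}{M_\mu(\pi(x))}\,\mu(dq).\tag{2}$$

*(ii) All optimal $\mu$ have the same $M_\mu$, $P$-almost everywhere. A law $\mu$ is optimal if and only if $\lambda=P/M_\mu$ is a finite measure with $F_\lambda\le1$. In that case $\mu$ is supported on $\{F_\lambda=1\}$.*

*(iii) If $\beta_j\to\beta$, every weak limit of laws optimal at $\beta_j$ is optimal at $\beta$. In particular, $N$ is lower semicontinuous.*

*(iv) Take any $\lambda\ne0$ and any $\mu$ with compact support in the interior of $\Delta$, and let $P\propto M_\mu\lambda$. Every optimal law $\mu'$ for this dataset satisfies*

$$\int\phi(M_{\mu'}/M_\mu)\,M_\mu\,d\lambda\le\max F_\lambda-\int F_\lambda\,d\mu.\tag{3}$$

*If $F_\lambda\le1$ with equality on the support of $\mu$, then $P=M_\mu\lambda$ and $\mu$ is optimal.*

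Appendix A contains the proof. We call the measure $\lambda$ in (ii) the *certificate*, and $\{F_\lambda=1\}$ its *contact set*.

### 3.3 Two classes

For $k=2$, identify $\pi$ and $q$ with the probabilities that they give to label $1$. With $t=\log\frac q{1-q}$, we have $K=e^{\beta\pi t}/(1+e^t)^\beta$. Hence $(1+e^t)^\beta(1-F_\lambda)$ equals

$$f_\nu(t)=(1+e^t)^\beta-\int_{[0,\beta]} e^{at}\,\nu(da),\tag{4}$$

where $\nu$ is the image of $\lambda$ under $\pi\mapsto\beta\pi$. Interior contact points are therefore multiple zeros of $f_\nu$.

**Lemma 2 (A rule of signs for fractional powers).** *Let $\beta>0$, and let $\nu$ be any finite positive measure on $[0,\beta]$. Then $f_\nu$ has at most $2\lceil\beta\rceil$ real zeros, counted with multiplicity, unless $\beta$ is an integer and $\nu=\sum_j\binom\beta j\delta_j$.*

For integer $\beta$ this is a form of Descartes' rule. For other $\beta$, the binomial series has infinitely many sign changes, and Appendix B uses a different argument. The lemma leads to our main result.

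**Theorem 1.** *For every $\beta>0$,*

$$N_2^*(\beta)=\lceil\beta\rceil.$$

*More precisely:*

*(i) Every two-class dataset has an optimal representation with at most $\lceil\beta\rceil$ values.*

*(ii) Every optimal decoder law is supported on at most $\lceil\beta\rceil$ points, except possibly when $\beta$ is an integer and $\pi(X)\in\{0,1/\beta,\dots,1\}$ almost surely.*

*(iii) Every probability measure supported on at most $\lceil\beta\rceil$ points of $(0,1)$ is the unique optimal decoder law of some dataset. The law $P$ can be chosen to have a positive continuous density.*

The proof is in Appendix C.

## 4 Understanding the formula

### 4.1 Phase transitions with two classes

Theorem 1 limits how early a transition can occur. No dataset needs a third cluster until $\beta>2$, a fourth until $\beta>3$, and so on.

To describe the transitions further, call a two-class dataset *noisy* if $0<\pi(X)<1$ almost surely. For a cluster $z$ with decoder $q$, the squared conditional maximum correlation of $X$ and $Y$ is

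$$\rho_m^2(X,Y|z)=\frac{\operatorname{Var}(\pi(X)\,|\,z)}{q(1-q)}.$$

Call the cluster *critical* if this equals $1/\beta$. The existence of a critical cluster is the transition condition of Wu & Fischer (2020), in the form given by their Theorems 1 and 2.

**Theorem 2.** *Consider a noisy two-class dataset.*

*(i) The optimal decoder law is unique for each $\beta$, and every bounded interval contains finitely many phase transitions.*

*(ii) If $j$ clusters are critical at $\beta$, then $N(\beta)+j\le\lceil\beta\rceil$.*

*(iii) The interval $(0,2)$ contains at most one phase transition, and at most one value with a critical cluster.*

*(iv) If $P$ has infinite support, then $N(\beta)\to\infty$ as $\beta\to\infty$, so there are infinitely many transitions in total.*

*Moreover, for each $b>2$, some noisy two-class dataset has at least two phase transitions in $(0,b)$.*

Appendix D gives the proof. For noisy two-class data, the $|\mathcal Y|-1$ conjecture therefore holds below $\beta=2$ under either definition of a transition. Under Definition 2, the constant $2$ cannot be raised.

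### 4.2 The optimal encoder

By (2) and Theorem 1, an optimal encoder is a softmax of at most $\lceil\beta\rceil$ affine functions of $p(y=1|x)$. Once the posterior is known, the IB becomes an exact optimization over $2\lceil\beta\rceil-1$ real parameters. Symmetry can reduce this further.

**Corollary.** *Suppose that the dataset is noisy, that $S=2\pi(X)-1$ has a symmetric law, and that $\beta\le2$. Then*

$$\min\mathrm{IB}_\beta=\min_{\theta\ge0}\big\{\beta\log\cosh\theta-\mathbb E\log\cosh(\beta\theta S)\big\}.$$

*At a minimizing $\theta$, the encoder $p(z=\pm1|x)=\frac12\big(1\pm\tanh(\beta\theta S)\big)$ is optimal.*

*Proof.* The optimal law is unique, hence symmetric, and it has at most two atoms. So it is uniform on the points $(1\pm\tanh\theta)/2$ for some $\theta\ge0$. At these points $K=e^{\pm\beta\theta S}/(2\cosh\theta)^\beta$. Now apply Lemma 1(i). ∎

For example, this solves the IB for a uniform binary label observed in additive Gaussian noise, wherever the IB curve has slope at least $1/2$.

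## 5 Three or more classes

### 5.1 A continuous optimum and accumulating transitions

With three classes, a contact set can contain a curve. Let $w=5/2$ on $[0,\frac15]\cup[\frac45,1]$, let $w=2$ on the rest of $[0,1]$, and let $w=0$ elsewhere. Put

$$v(a)=2w(a)+2w(a-1)-(w*w)(a).$$

We claim that $v\ge1/10$ on $[0,2]$. For $a\le1$, Cauchy–Schwarz gives $(w*w)(a)\le\int_0^aw^2$. This is at most $3.65$ for $a\le4/5$, where $2w\ge4$. It is at most $4.9$ for $4/5<a\le1$, where $2w=5$. Symmetry about $a=1$ proves the claim.

Define $g(x)=\int_0^1x^aw(a)\,da$ and $\gamma(q)=\int_0^1q_0^{1-a}q_1^aw(a)\,da$. Expanding $2(q_0+q_1+q_2)\gamma-\gamma^2$ on $\Delta$ gives

$$1-(1-\gamma(q))^2=\int_0^2q_0^{2-a}q_1^a\,v(a)\,da+2q_2\int_0^1q_0^{1-a}q_1^a\,w(a)\,da.\tag{5}$$

The right side is a positive mixture of monomials of degree two. So at $\beta=2$ it equals $F_{\lambda_*}$, for a measure $\lambda_*$ with positive densities on the segments $\{\pi_2=0\}$ and $\{\pi_2=1/2\}$. The left side shows that $F_{\lambda_*}\le1$, with contact set $\{\gamma=1\}$.

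This contact set contains the arc

$$q(s)=\frac{(1,\ e^s,\ y(s))}{g(e^s)},\qquad y(s)=g(e^s)-1-e^s,\qquad |s|\le\tfrac12.\tag{6}$$

The arc lies in the interior of $\Delta$, because Jensen's inequality gives $g(e^s)\ge2.2\,e^{s/2}>1+e^s$ in this range. Let $\mu_*$ be the law of $q(s)$ for uniform $s$. Fix the dataset $P_*=M_{\mu_*}\lambda_*$, where $M_{\mu_*}$ is computed at $\beta=2$.

**Theorem 3.** *The three-class dataset $P_*$ has the following properties.*

*(i) At $\beta=2$, the only optimal decoder law is the non-atomic law $\mu_*$. No representation with countably many values is optimal.*

*(ii) For every $\beta\ne2$, the count $N(\beta)$ is finite, and $N(\beta)\to\infty$ as $\beta\to2$.*

*(iii) For every $\epsilon\in(0,1)$, the cluster count changes infinitely often in each of $(2-\epsilon,2)$ and $(2,2+\epsilon)$.*

The proof is in Appendix E. In particular, the cluster count can fall by an arbitrarily large amount as $\beta$ increases.

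### 5.2 No bound from the number of classes

The failure of a uniform bound is not special to $\beta=2$. Near a vertex of $\Delta$, the function $(\sum_yq_y)^\beta$ is well approximated by a quadratic, so a small copy of (5) can be placed there. When $\beta<2$, some monomials in (5) have too high a degree. We replace them using one or two additional classes.

**Theorem 4.** *We have $N_k^*(\beta)=\infty$ in each of the following cases:*

- *$k\ge3$ and $\beta\ge2$;*
- *$k\ge4$ and $\beta\ge3/2$;*
- *$k\ge5$ and $\beta>1$.*

*In each case, $N(\beta)$ is already unbounded over datasets with finite input alphabets.*

Appendix F gives the proof. In these ranges, the alphabet size in an approximation theorem such as that of Hirche & Winter (2020) must diverge as the error tends to zero, even at a fixed $\beta$.

## 6 Conclusion

With two classes, the trade-off parameter alone bounds the size of the optimal IB representation, and the exact bound is $\lceil\beta\rceil$. With three classes, the optimum can be continuous and its transitions can accumulate. With five classes, no dataset-independent bound exists at any $\beta>1$.

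Two ranges remain open: we do not know whether $N_3^*(\beta)$ is finite for $1<\beta<2$, or whether $N_4^*(\beta)$ is finite for $1<\beta<3/2$. Our constructions with three or more classes are worst-case examples, and we make no claim about generic datasets.

# Appendix

## A Proof of Lemma 1

**(i)** For fixed $\pi$, the function $K$ is continuous in $q$ with values in $[0,1]$. By Fatou's lemma, $J$ is weakly upper semicontinuous, so it attains its maximum. The maximum is finite, since the point mass at the uniform distribution gives $-\beta\log k$.

Let $Z$ be any representation, and let $Q=p(\cdot|Z)$ have law $\mu$. Data processing and the Gibbs variational inequality give

$$\mathrm{IB}_\beta+\beta H(Y)\ge\mathbb E\,\mathrm{KL}(P_{Q|X}\|\mu)-\mathbb E\log K(\pi(X),Q)\ge-J(\mu).\tag{7}$$

Conversely, let $\mu$ maximize $J$, and draw $Z\in\Delta$ from (2). Then

$$\begin{aligned}-J(\mu)&=\mathbb E\,\mathrm{KL}(P_{Z|X}\|\mu)-\mathbb E\log K(\pi(X),Z)\\&=\mathrm{IB}_\beta+\beta H(Y)+\mathrm{KL}(P_Z\|\mu)+\beta\,\mathbb E\,\mathrm{KL}(p(\cdot|Z)\|Z).\end{aligned}$$

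Comparison with (7) shows that $Z$ is optimal and that the last two terms vanish. Its decoder law is therefore $\mu$. By (7), every optimal decoder law maximizes $J$.

**(ii)** Strict concavity of the logarithm gives the uniqueness of $M_\mu$. At a maximizer, monotone convergence shows that the derivative of $J$ toward $\delta_q$ is $\int K(\pi,q)M_\mu(\pi)^{-1}dP-1$, and this must be nonpositive. Taking $q$ uniform shows that $\lambda=P/M_\mu$ has mass at most $k^\beta$.

Conversely, suppose that $\lambda$ is finite and $F_\lambda\le1$. Then $J(\mu)$ is finite, and every $\mu'$ satisfies

$$J(\mu')-J(\mu)\le\int(M_{\mu'}/M_\mu-1)\,dP=\int F_\lambda\,d\mu'-1\le0.$$

Finally, $F_\lambda$ is continuous and $\int F_\lambda\,d\mu=1$, so $F_\lambda=1$ on the support of $\mu$.

**(iii)** Let optimal laws $\mu_j$ converge weakly to $\mu$. Since $K$ is jointly continuous in $(\beta,q)$, the corresponding functions $M_{\mu_j}$ converge pointwise to $M_\mu$. Fatou's lemma gives $\int K(\pi,q)M_\mu(\pi)^{-1}dP\le1$ for interior $q$. Hence $P/M_\mu$ is finite, the inequality extends to all $q$ by continuity, and (ii) applies. Laws with at most $r$ support points form a compact set, so $\{\beta:N(\beta)\le r\}$ is closed.

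**(iv)** The left side of (3) equals

$$\int F_\lambda\,d\mu'-\int F_\lambda\,d\mu-\int\log(M_{\mu'}/M_\mu)\,M_\mu\,d\lambda.$$

The last integral is a positive multiple of $J(\mu')-J(\mu)\ge0$, which proves (3). The final claim follows from (ii), because $M_\mu\lambda$ has mass $\int F_\lambda\,d\mu=1$. ∎

## B Proof of Lemma 2

Zeros are counted with multiplicity unless they are called distinct.

**Moment cones.** Fix distinct reals $t_i$ and multiplicities $m_i\ge1$ with sum $d$. Let $U$ be the span of the functions $a\mapsto a^je^{at_i}$, for $0\le j<m_i$. By the classical Rolle argument, $U$ has dimension $d$, and each nonzero $u\in U$ has at most $d-1$ real zeros. Whether $f_\nu$ vanishes to order at least $m_i$ at every $t_i$ depends only on the functional $u\mapsto\int u\,d\nu$ on $U$.

The functionals given by positive measures on $[0,\beta]$ form a convex cone $\mathcal C\subset U^*$. It is closed, because $U$ contains a strictly positive function. Suppose that $\nu$ represents a boundary point. A supporting hyperplane then gives a nonzero $u\in U$ with $u\ge0$ on $[0,\beta]$ and $\int u\,d\nu=0$. The interior zeros of $u$ are at least double. So the support of $\nu$ has a finite number $m$ of points, and if $e$ of them are endpoints of $[0,\beta]$, then

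$$2m-e\le d-1.\tag{8}$$

**Lemma 3 (Elimination).** *Let $A\subset\mathbb R$ have $m$ elements. There is a polynomial $B(q)$ of degree at most $m$, with coefficient $\beta(\beta-1)\cdots(\beta-m+1)$ at $q^m$, such that*

$$B(0)=\prod_{a\in A}(-a),\qquad B(1)=\prod_{a\in A}(\beta-a).$$

*If $\nu$ is supported on $A$ and $f_\nu$ has at least $d$ zeros, then $B$ has at least $d-m$ zeros in $(0,1)$.*

*Proof.* Put $q=e^t/(1+e^t)$. For any polynomial $h$,

$$\Big(\frac d{dt}-a\Big)\big[(1+e^t)^\beta h(q)\big]=(1+e^t)^\beta\big[(\beta q-a)h(q)+q(1-q)h'(q)\big].$$

If $\deg h\le j$, the new polynomial has degree at most $j+1$. Its coefficient at $q^{j+1}$ is $\beta-j$ times that of $h$ at $q^j$. Its values at $0$ and $1$ are $-ah(0)$ and $(\beta-a)h(1)$.

Now apply $\prod_{a\in A}(d/dt-a)$ to $f_\nu$. This removes the integral in (4) and leaves $(1+e^t)^\beta B(q)$, with $B$ as stated. By Rolle's theorem, each factor loses at most one zero. ∎

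**Proof of Lemma 2.** Let $n=\lceil\beta\rceil$, and suppose that $f_\nu$ has at least $2n+1$ zeros. Build $U$ from $d=2n+1$ of them.

*Case 1: $\beta<n$.* Subtract from the functional of $\nu$ the largest multiple $c\delta_0$ that leaves it in $\mathcal C$. Such a $c\ge0$ exists because $\mathcal C$ is closed and $U$ contains a positive function. The remainder is a boundary point, represented by some measure $\nu'$. By (8), $\nu'$ has at most $n$ support points in $(0,\beta]$.

Thus $\tilde\nu=c\delta_0+\nu'$ is supported on a set $A\subset[0,\beta]$ with $0\in A$ and $|A|=n+1$, where we add points to $A$ if necessary. The function $f_{\tilde\nu}$ has the same $2n+1$ zeros.

By Lemma 3, $B$ has degree $n+1$, with $n$ zeros in $(0,1)$ and one at $0$. These are all its zeros, so $B(1)$ has the sign of the leading coefficient $\beta(\beta-1)\cdots(\beta-n)$. That coefficient is negative. This contradicts $B(1)=\prod_{a\in A}(\beta-a)\ge0$.

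*Case 2: $\beta=n$.* The measures $\nu$ and $\sum_j\binom nj\delta_j$ agree on $U$. Choose a nonzero $u\in U$ that vanishes at $0$ and $n$, and vanishes doubly at $1,\dots,n-1$. This is possible because only $2n$ linear conditions are imposed. These zeros exhaust the allowed number, so $u$ has one sign on $[0,n]$ and vanishes there only at the integers.

Since $\int u\,d\nu=0$, the measure $\nu$ is supported on $\{0,\dots,n\}$. Then $f_\nu$ is a polynomial in $e^t$ of degree at most $n$ with more than $n$ zeros. So $f_\nu\equiv0$, and $\nu$ is the binomial measure. ∎

## C Proof of Theorem 1

Let $n=\lceil\beta\rceil$.

**(i) and (ii).** Let $\lambda$ be the certificate, and first suppose that $F_\lambda\not\equiv1$. We show that there are at most $n$ contact points in $[0,1]$, including the endpoints.

Suppose that there are $n+1$. By analyticity, each of the $n$ gaps between them contains a point where $F_\lambda<1$. Choose $c<1$ larger than these $n$ values. After moving any contact at an endpoint slightly inward, we have $2n+1$ interior points at which $F_\lambda-c$ alternates strictly in sign, starting and ending positive.

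Replace $\lambda$ by its image $\lambda'$ under $\pi\mapsto\eta+(1-2\eta)\pi$. For small $\eta>0$ these signs persist, and now $F_{\lambda'}(0)=F_{\lambda'}(1)=0$. So $1-F_{\lambda'/c}$ has at least $2n+2$ zeros in $(0,1)$ and is not identically zero. This contradicts Lemma 2. By Lemma 1(ii), every optimal law has at most $n$ support points.

If $F_\lambda\equiv1$, then Lemma 2 shows that $\beta=n$ and that $P$ is supported on $\{0,1/n,\dots,1\}$. In this case $J(\mu)$ depends only on the first $n$ moments of $\mu$. Gaussian quadrature matches these moments with at most $n$ atoms.

**(iii).** Enlarge the support of the given law $\mu$ to a set of $n$ points of $(0,1)$, with log-odds $t_1,\dots,t_n$. We construct a certificate with exactly these contacts.

For $b\in(n-1,n]$, let $c_b\in\mathbb R^{2n}$ list the values and first derivatives of $(1+e^t)^b$ at the $t_i$. Let $\mathcal C_b$ be the cone of the corresponding lists for the functions $\int e^{b\pi t}\lambda(d\pi)$, where $\lambda$ is a positive measure on $[0,1]$. This is the moment cone of Appendix B, with exponent $b$ and $d=2n$.

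*The point $c_b$ is never on the boundary of $\mathcal C_b$.* Otherwise, by (8), it has a representing measure with $m$ atoms, $e$ of them at endpoints, where $2m-e\le2n-1$. In particular $m\le n$, so the polynomial in Lemma 3 has degree exactly $m$. It has at least $2n-m$ zeros in $(0,1)$ and $e$ zeros at the endpoints. Hence $2n-m+e\le m$, a contradiction.

*The point $c_b$ is always in the interior of $\mathcal C_b$.* The set $\{b:c_b\in\mathcal C_b\}$ contains $n$, by the binomial theorem. It is closed in $(n-1,n]$, because representing measures have bounded mass. It is also open. Indeed, at such a $b$ the point $c_b$ is interior, so it lies strictly inside a full-dimensional simplex with vertices in $\mathcal C_b$. Keeping their representing measures fixed, these vertices move continuously with $b$. Connectedness proves the claim.

The lists given by positive continuous densities form a dense convex subset of $\mathcal C_\beta$, and so they include its interior. Choose such a $\lambda$ representing $c_\beta$. The associated $f_\nu$ has a double zero at each $t_i$. By Lemma 2, these zeros are exactly double and there are no others. Since $f_\nu(t)\to1$ as $t\to-\infty$, we get $f_\nu\ge0$.

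Thus $F_\lambda\le1$, with exactly the $n$ chosen contacts. By Lemma 1(iv), $\mu$ is optimal for $P=M_\mu\lambda$. Any other optimal law is supported on the same $n$ points and has the same $M_\mu$ on $[0,1]$. It equals $\mu$ by the linear independence of exponentials. ∎

## D Proof of Theorem 2

For a noisy dataset, $F=F_\lambda$ vanishes at $0$ and $1$. By Appendix C, its contact set consists of $r\le\lceil\beta\rceil$ interior points.

**(i)** We first prove uniqueness, following the approach of Lindsay (1983). If $P$ has only $m$ support points, Lemma 3 gives a nonzero polynomial of degree at most $m$ with at least $2r-m$ zeros. So $P$ always has at least $r$ support points. For two optimal laws, $M_\mu-M_{\mu'}$ is a combination of $r$ exponentials in $\pi$ that vanishes on this support. It is therefore zero, and $\mu=\mu'$.

Write $\mu_\beta$ for the optimal law. It is weakly continuous in $\beta$, by Lemma 1(iii). For $\beta\le1$ it is the point mass at $\mathbb E\pi(X)$, so it suffices to consider an interval $[1/2,b]$. By continuity and compactness, there is $c>0$ such that, throughout this interval,

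$$M_{\mu_\beta}(\pi)\ge\int\min(q,1-q)^b\,\mu_\beta(dq)\ge c.$$

Hence $F(q)\le c^{-1}\int\big(q^\pi(1-q)^{1-\pi}\big)^{1/2}dP$. This bound tends to zero at both endpoints. So all atoms lie in a fixed interval $[\eta,1-\eta]$.

For each $m\le\lceil b\rceil$, put $\Phi_m(\beta,\omega,q)=J(\sum_{j\le m}\omega_j\delta_{q_j})$. Here $\omega$ is a probability vector and $q\in[\eta,1-\eta]^m$. The integrand defining $\Phi_m$ extends holomorphically to a neighborhood of this compact parameter set, uniformly in $\pi$. Thus $\Phi_m$ is definable in $\mathbb R_{\rm an}$, the real field with restricted analytic functions.

We use the following theorem (Denef & van den Dries, 1988; van den Dries & Miller, 1996). In $\mathbb R_{\rm an}$, each definable subset of $\mathbb R$ is a finite union of points and intervals, and each definable function on an interval is analytic outside a finite set.

Consider the triples $(\beta,\omega,q)$ with positive weights, with $q_1<\dots<q_m$, and with

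$$\Phi_m(\beta,\omega,q)=\max\Phi_{\lceil b\rceil}(\beta,\cdot,\cdot).$$

They form a definable set. By Theorem 1 and uniqueness, this set is the graph of the parameters of $\mu_\beta$ over $\{\beta:N(\beta)=m\}$. All but finitely many $\beta\in[1/2,b]$ are therefore regular.

**(ii)** Given a cluster with decoder $q$, the posterior $\pi(X)$ has law $K(\pi,q)\lambda(d\pi)$ and mean $q$. Differentiating in the log-odds $t$ gives

$$\frac{d^2F}{dt^2}=\beta^2\operatorname{Var}(\pi(X)|z)-\beta q(1-q)=\beta q(1-q)\big(\beta\rho_m^2(X,Y|z)-1\big).$$

Since $f_\nu\ge0$, each cluster gives a zero of order at least two, and each critical cluster gives one of order at least four. Lemma 2 yields $2N+2j\le2\lceil\beta\rceil$.

**(iii)** By (ii), a critical cluster at $\beta<2$ requires $N=1$. This forces $\beta=1/\rho_m^2(X,Y)$, which is a single value.

The constant representation is optimal exactly when $I(X;Z)\ge\beta I(Y;Z)$ for all $Z$. This holds precisely for $\beta\le\beta_0$, for some $\beta_0\in[1,\infty]$. All $\beta<\beta_0$ are regular.

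Let $\beta_0<\beta<2$. Then $N=2$, and (ii) gives $F''<0$ at both atoms. We use this to obtain a nondegenerate Hessian; compare Polyanskiy & Sellke (2025, Theorem 1.3). Since $F'(q_j)=0$, the second derivative of $\Phi_2$ in a direction $(\dot\omega,\dot q)$ is

$$-\int(\dot M/M)^2\,dP+\sum_j\omega_j\dot q_j^2F''(q_j).$$

If it vanishes, then $\dot q=0$ and $\sum_j\dot\omega_jK(\pi,q_j)=0$ on the support of $P$. As in (i), this forces $\dot\omega=0$. The Hessian is thus negative definite. The analytic implicit function theorem and the continuity of $\mu_\beta$ show that $\beta$ is regular.

**(iv)** Fix $m$, and let $\epsilon_m=\min_{q_1,\dots,q_m}\mathbb E\min_j(\pi(X)-q_j)^2$. This is positive because $P$ has infinite support. By Pinsker's inequality, every $m$-valued $Z$ has $I(X;Y)-I(Y;Z)\ge2\epsilon_m$. A sufficiently fine finite quantization of $\pi(X)$ loses less than $\epsilon_m$. For all large $\beta$, it beats every $m$-valued representation.

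**Sharpness.** Fix $\mu$ with three interior atoms. For $b\in(2,3)$, let $P_b$ and $\lambda_b$ be the dataset and certificate given by Theorem 1(iii) at $\beta=b$. The masses of $\lambda_b$ are bounded, so $\lambda_b\to\lambda$ weakly along some sequence $b\downarrow2$.

At $\beta=2$, we have $F_\lambda\le1$ with three interior contacts. By Lemma 2, $\lambda=\delta_0+2\delta_{1/2}+\delta_1$. The law $\mu$ is optimal for $P=M_\mu\lambda=\lim P_b$. No point mass is optimal for $P$, since the values of $M_\mu$ at $0,\frac12,1$ determine the variance of $\mu$.

Thus $J(\mu)>-2H(Y)$ for $P$ at $\beta=2$. Both sides are weakly continuous in $P$, so the inequality also holds for $P_b$ far enough along the sequence. For these datasets, $\beta_0<2$, $N(2)=2$ and $N(b)=3$. There is one transition at $\beta_0$ and another in $[2,b]$. ∎

## E Proof of Theorem 3

**(i)** By (5) and Lemma 1(iv), $\mu_*$ is optimal at $\beta=2$, with certificate $\lambda_*$. Any optimal $\mu$ is supported on the compact set $\Gamma=\{\gamma=1\}$. On $\Gamma$ we have $q_0q_1>0$. The coordinate $s=\log(q_1/q_0)$ is injective there, because $q_0=1/g(e^s)$.

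By Lemma 1(ii), $M_\mu=M_{\mu_*}$ almost everywhere on the segment $\{\pi_2=0\}$. That is,

$$\int q_0^2e^{as}\,d\mu=\int q_0^2e^{as}\,d\mu_*\qquad\text{for almost every }a\in(0,2).$$

Uniqueness of Laplace transforms gives $\mu=\mu_*$.

**(ii)** For $\beta\le1$ we have $N=1$. Fix $\beta>1$ with $\beta\ne2$, and let $\lambda$ be the certificate of $P_*$ at $\beta$. We show that its contact set is finite.

Write $q=((1-z)(1-u),(1-z)u,z)$. Since $\lambda$ is equivalent to $\lambda_*$, splitting it over the two segments gives

$$F_\lambda(u,z)=A(u)(1-z)^\beta+B(u)\big(z(1-z)\big)^{\beta/2}.$$

The functions $A$ and $B$ are positive and analytic on $(0,1)$. They tend to zero at both ends, because $\pi_0\pi_1>0$ almost everywhere. So every contact has $z<1$ and has $u$ in a fixed compact interval $I\subset(0,1)$. Contacts with $z=0$ solve $A(u)=1$, and there are finitely many of them.

At a contact with $z>0$, the equations $F_\lambda=1$ and $\partial_zF_\lambda=0$ give

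$$A(u)=\alpha(z):=\frac{1-2z}{(1-z)^\beta},\qquad B(u)=\kappa(z):=\frac{2z^{1-\beta/2}}{(1-z)^{\beta/2}}.$$

The logarithmic derivatives are

$$\frac{\alpha'}\alpha=\frac{\beta-2-2(\beta-1)z}{(1-2z)(1-z)},\qquad\frac{\kappa'}\kappa=\frac{2-\beta+2(\beta-1)z}{2z(1-z)}.$$

Let $z_*=\max\{0,(\beta-2)/(2\beta-2)\}<1/2$. Then $\alpha>1$ on $(0,z_*]$, whereas $A(u)=F_\lambda(u,0)\le1$. Hence the contact has $z>z_*$. On $(z_*,1)$ we have $\kappa'>0$, so $z=\kappa^{-1}(B(u))$ for an analytic inverse $\kappa^{-1}$. In particular, $u$ determines $z$.

Let $E\subset I$ be the set of $u$ that have a contact with $z>0$. Since $\beta\ne2$, the limit of $\kappa$ at $0$ is either $0$ or $\infty$. But $B$ is bounded away from both on $I$. These contacts therefore stay away from $z=0$, and $E$ is compact.

Near each of its points, $E$ is the zero set of the analytic function $F_\lambda(u,\kappa^{-1}(B(u)))-1$. So the accumulation points of $E$ form a set that is both open and closed in $(0,1)$. This set lies in $I$, so it is empty. Thus $E$ is finite and $N(\beta)<\infty$.

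Finally, $N(2)=\infty$ and $N$ is lower semicontinuous, so $N(\beta)\to\infty$ as $\beta\to2$.

**(iii)** If $N$ changed only finitely often on one side of $2$, it would equal a finite constant near $2$ on that side. This contradicts (ii). ∎

## F Proof of Theorem 4

### F.1 Reduction to a quadratic model

Fix $\beta>1$. Call a function $W$ on $[0,\infty)^d$ *admissible* if $W\ge0$ and

$$W(\xi)=(\ell\cdot\xi)^2+b_0+b\cdot\xi-\int\xi^\alpha\,\nu(d\alpha).$$

Here $\ell\in[0,\infty)^d$, the affine coefficients $b_0$ and $b$ are arbitrary, and $\nu$ is a finite positive measure on $\{\alpha\in[0,\infty)^d:\sum_i\alpha_i\le\beta\}$.

**Lemma 4.** *Fix an exponent $\alpha^0$ in this set. Suppose that for each $\eta>0$ there are an admissible $W$ and a continuous curve $\xi:[-\frac12,\frac12]\to(0,\infty)^d$ such that:*

*(a) $W(\xi(s))\le\eta$ and $\xi(s)^{\alpha^0}=e^s$ for all $s$;*

*(b) $\nu$ dominates the image of $da/30$ on $[0,1]$ under $a\mapsto a\alpha^0$.*

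*Then $N_{d+1}^*(\beta)=\infty$.*

*Proof.* We may assume that all $\ell_i>0$. Increasing $\ell$ slightly preserves admissibility and changes $W$ arbitrarily little on the curve.

**Step 1: an approximate certificate.** Fix $\eta$ and $W$; constants in this step may depend on them. Let $c=\beta(\beta-1)/2$. For small $\epsilon>0$, parameterize $\{q\in\Delta:q_0>0\}$ by $q_i/q_0=\epsilon\ell_i\xi_i$. Put $u=\epsilon\,\ell\cdot\xi$, so that $q_0=1/(1+u)$. Define

$$\begin{aligned}F(q)&=q_0^\beta\big[1+\beta u+cu^2-c\epsilon^2W(\xi)\big]\\&=q_0^\beta\Big[1+\beta u+c\epsilon^2\Big(\int\xi^\alpha\,d\nu-b_0-b\cdot\xi\Big)\Big].\end{aligned}\tag{9}$$

Each $q_0^\beta\xi^\alpha$ is a positive multiple of a monomial $K(\pi,q)$. For small $\epsilon$, the constant and linear coefficients in the last bracket are positive. Hence $F$ extends to all of $\Delta$ as $F_\lambda$, for a finite positive measure $\lambda$.

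We claim that $\max F\le1+O(\epsilon^3)$. For $\beta\ge2$, this follows from $W\ge0$ and $1+\beta u+cu^2\le(1+u)^\beta$.

For $1<\beta<2$, there is $c'>0$ with

$$(1+u)^\beta\ge1+\beta u+c'\min(u^2,u^\beta)\qquad(u\ge0).$$

When $u\ge\epsilon$, the last bracket in (9) is at most $1+\beta u+C\epsilon^{2-\beta}u^\beta$. Choose $R\ge1$ with $CR^{\beta-2}\le c'$, and take $\epsilon\le1/R$. Then $F\le1$ whenever $u\ge R\epsilon$. For $u\le R\epsilon$, the first line of (9) and Taylor's theorem give $F\le1+O(\epsilon^3)$. Continuity covers $q_0=0$, which proves the claim.

**Step 2: a dataset.** Let $\mu$ be the law of the point of $\Delta$ corresponding to $\xi(s)$, for uniform $s$. By (a) and (9),

$$\int F\,d\mu\ge1-c\epsilon^2\eta-O(\epsilon^3).$$

Suppose that $N_{d+1}^*(\beta)=r<\infty$. The dataset $P\propto M_\mu\lambda$ then has an optimal law $\mu'$ with at most $r$ atoms. For $0<a<1$, let $m(a)$ and $\tilde m(a)$ be the integrals of the monomial $q_0^\beta\xi^{a\alpha^0}$ against $\mu$ and $\mu'$, respectively. The monomial is extended continuously to $\Delta$. By (3) and (b),

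$$\int_0^1\phi\big(\tilde m(a)/m(a)\big)\,m(a)\,da\le30\eta+O(\epsilon).$$

As $\epsilon\to0$, the function $m$ converges uniformly to $m_*(a)=\int_{-1/2}^{1/2}e^{as}\,ds$.

Now let $\eta\to0$, choosing $\epsilon$ sufficiently small for each $\eta$. Then $\tilde m\to m_*$ in measure, and hence almost everywhere along a subsequence.

**Step 3: a rank obstruction.** Each atom of $\mu'$ contributes to $\tilde m$ either zero or a single exponential in $a$. Choose $h>0$ with $2rh<1$. Then choose $a\in(0,1-2rh)$ such that convergence holds at all of $a,a+h,\dots,a+2rh$.

The matrices $[\tilde m(a+(i+j)h)]_{i,j=0}^r$ have rank at most $r$. Their limit is positive definite of size $r+1$, because its quadratic form is

$$\int_{-1/2}^{1/2}e^{as}\Big(\sum_{i=0}^rc_ie^{ihs}\Big)^2ds.$$

This is a contradiction. ∎

### F.2 Three classes

Let $\beta\ge2$. The expansion used for (5) gives

$$W_*(x,y):=(1+x+y-g(x))^2=(1+x+y)^2-\int_0^2x^av(a)\,da-2y\int_0^1x^aw(a)\,da.$$

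So $W_*$ is admissible. It vanishes on the curve $(e^s,y(s))$ from (6). Since $v\ge1/10$, Lemma 4 applies with $\xi^{\alpha^0}=x$.

### F.3 Four classes

Let $\beta\ge3/2$, and use variables $(x,y,z)$. Put

$$A=x^2+3z-4x^{1/2}z^{3/4},\qquad\delta=\sqrt z-x.$$

With $\sigma=x^{1/2}$ and $\tau=z^{1/4}$, we have

$$A=(\tau-\sigma)^2(\sigma^2+2\sigma\tau+3\tau^2)=\tfrac32\delta^2+\tfrac12(\tau-\sigma)^3(3\tau+\sigma).\tag{10}$$

For $L\ge1$, let $y'=y+1/(3L)$ and

$$W_L=L^2A-2Ly'\delta+\tfrac23y'^2+\tfrac13W_*(\sqrt z,y).$$

If $\delta\le0$, every term is nonnegative. If $\delta>0$, then (10) shows that the first three terms sum to at least $\frac32(L\delta-\frac23y')^2$. Thus $W_L\ge0$.

On expanding $W_L$, the quadratic part is $(Lx+y)^2$. The terms proportional to $\sqrt z$ cancel, and $y\sqrt z$ has coefficient $\frac23-2L<0$. All other non-affine terms are negative and have degree at most $3/2$. So $W_L$ is admissible.

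Take the curve $z=e^{2s}$, $y=y(s)$, $x=e^s-2y'/(3L)$, which is positive for large $L$. Along it, (10) gives $W_L=O(1/L)$ uniformly. Since $v/3\ge1/30$, Lemma 4 applies with $\xi^{\alpha^0}=\sqrt z$.

### F.4 Five classes

Let $1<\beta<2$ and $\theta=\beta-1$. By the weighted arithmetic–geometric mean inequality,

$$A(t,z):=t+\frac{1-\theta}\theta z-\frac1\theta t^\theta z^{1-\theta}\ge0,$$

with equality exactly when $t=z$. In the variables $(x,y,z_1,z_2)$, define

$$V=1+2x+2y+y^2+z_1+2z_2-\int_0^1\big[v(a)x^a+v(1+a)x^{1-a}z_1^a+2w(a)y^{1-a}z_2^a\big]\,da,$$

$$W_L=L^2A(x^2,z_1)+2L\,A(xy,z_2)+V.$$

The quadratic part of $W_L$ is $(Lx+y)^2$. Its other non-affine terms are negative and have degree at most $1+\theta=\beta$. On the surface $z_1=x^2$, $z_2=xy$, we have $W_L=W_*(x,y)\ge0$.

We claim that, for each $\eta>0$, we have $W_L+\eta\ge0$ everywhere once $L$ is large. Put $\Lambda^2=x^2+y^2+z_1+z_2$. The function $A(t,z)+z$ is homogeneous of degree one and positive away from the origin. So it is at least a positive multiple of $t+z$. As $\Lambda\to\infty$, the integral in $V$ is $O(\int_0^1\Lambda^{1+a}da)=o(\Lambda^2)$. Therefore $W_1\to\infty$ as $\Lambda\to\infty$.

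It follows that the sets $\{W_L\le-\eta\}$, for $L\ge1$, are compact and decreasing. At a point common to all of them, both $A$-terms would vanish, and so $W_L=W_*\ge0$ there. Their intersection is thus empty, and one of them is empty. This proves the claim.

For such $L$, the function $W_L+\eta$ is admissible. It equals $\eta$ on the curve $(e^s,\,y(s),\,e^{2s},\,e^sy(s))$. Lemma 4 applies with $\xi^{\alpha^0}=x$.

### F.5 More classes and finite inputs

Splitting one label into several, using independent randomness, leaves $I(Y;Z)$ unchanged. So $N_k^*(\beta)$ is nondecreasing in $k$, and the three constructions cover all the stated ranges.

It remains to make the input finite. We use the quantization argument of Hirche & Winter (2020). Suppose that a dataset has $N(\beta)>r$. The function $J$ attains its maximum over laws with at most $r$ support points. By (7), every $r$-valued representation is therefore suboptimal by at least some fixed $\eta>0$.

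Let $X'$ be the cell containing $\pi(X)$ in a fine finite partition of $\Delta$. Given an optimal $Z$, draw $Z'$ from $X'$ so that $(X',Z')$ has the law of $(X',Z)$. Then $I(X';Z')\le I(X;Z)$, and the decoders of $Z'$ and $Z$ differ by at most the mesh of the partition. By the uniform continuity of entropy, a fine enough partition puts the objective of $Z'$ within $\eta/2$ of the original optimum.

Every $r$-valued representation of $X'$ is also a representation of $X$ with the same objective, so it is worse than $Z'$. Hence the finite dataset $(X',Y)$ has $N(\beta)>r$. ∎
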